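# Mixed and windy Capacitated Arc Routing with many depots has no constant-factor approximation unless P = NP

Claude

*Autonomous unpublished manuscript*

**Van Bevern, Komusiewicz, and Sorge approximate the mixed and windy Capacitated Arc Routing Problem within a constant factor when the positive-demand arcs induce few connected components. We prove that, unless P = NP, this result does not extend to many depots if each vehicle has to return to its own depot. For all sufficiently large constants $D$ and $Q$, instances with at most $D$ depots and capacity at most $Q$ are NP-hard to approximate within a factor of $\Omega(\min\{\log\log D,\log Q\})$. This holds even for directed graphs with unit demands and only one component. Using two recent results on asymmetric routing, we complement the bound by an $O(\log Q)$-approximation and a randomized $O((\log\log D)^2)$-approximation.**

## 1 Introduction

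In the Capacitated Arc Routing Problem (CARP) of Golden and Wong [14], vehicles of capacity $Q$ leave a depot, serve the demands on the roads of a network, and return. The goal is to minimize the total travel cost. The *mixed and windy* variant (MWCARP) allows one-way roads and costs that depend on the direction of travel.

Van Bevern, Komusiewicz, and Sorge [3] reduced MWCARP to the metric asymmetric Traveling Salesperson Problem (ATSP). Let $C$ be the number of weakly connected components induced by the positive-demand arcs. They turn an $\alpha(n)$-approximation for $n$-vertex ATSP into an $(8\alpha(C+1)+27)$-approximation for MWCARP. In particular, they get a polynomial-time 35-approximation for $C\in O(\log n)$, and they suggest that $C$ largely determines the achievable solution quality. Since ATSP is now known to be constant-factor approximable [18], so is MWCARP.

### 1.1 Several depots

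A large city usually has more than one depot. In undirected graphs, constant-factor approximations carry over to any number of depots [17, 21]. We ask how far the same is true for the result of [3].

**Problem 1.1** (Multi-depot mixed and windy CARP (MDCARP)).

*Instance:* A mixed graph $G=(V,E,A)$, a set $J\subseteq V$ of $D$ depots, travel costs $c\colon V\times V\to\mathbb N\cup\{0,\infty\}$, demands $d\colon E\cup A\to\mathbb N\cup\{0\}$, and a capacity $Q$.

*Task:* Find a minimum-cost collection of closed walks, each containing a depot. Assign each positive-demand edge or arc to one walk that traverses it, so that each walk *serves* a total demand of at most $Q$.

For $D=1$, this is MWCARP. There is no limit on the number of vehicles at a depot. It matters that the walks are closed: if a vehicle could end at any depot, then one could merge all depots into one.

### 1.2 An obstacle: closing the segments of a giant tour

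The algorithm of [3] cuts one giant tour into segments of demand at most $Q$ and closes each segment through the depot. With several depots, a segment may start near one depot and end near another. In an undirected graph, the vehicle can then drive back along its segment. In a directed graph, the way back may be much longer than the segment. We show that no choice of algorithm avoids this difficulty.

### 1.3 Our contributions

Our main result is the following lower bound.

**Theorem 1.2.** There is a constant $\varepsilon>0$ such that, for all sufficiently large integers $D$ and $Q$, it is NP-hard to approximate MDCARP within a factor of
$$\varepsilon\cdot\min\{\log\log D,\ \log Q\}$$
on instances with at most $D$ depots and capacity at most $Q$. This holds even if the graph is directed, all demands are 0 or 1, and the positive-demand arcs induce a connected Eulerian graph.

On these instances, $C=1$ and an optimal giant tour is simply an Euler tour. Since $D$ and $Q$ are constants, the theorem also rules out parameterized approximations like that of [3].

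**Corollary 1.3.** Unless P = NP, there are no functions $f$ and $g$ such that MDCARP instances $I$ can be $g(C)$-approximated in $|I|^{f(C,D,Q)}$ time. In particular, there is then no polynomial-time constant-factor approximation.

The dependence on $Q$ in Theorem 1.2 is optimal, and the dependence on $D$ is optimal up to squaring.

**Theorem 1.4.** For arbitrary demands and arbitrary $C$, MDCARP has

1. a deterministic polynomial-time $O(\log Q)$-approximation for $Q\ge2$, and
2. a randomized polynomial-time algorithm with expected approximation factor $O((\log\log D)^2)$ on instances with at most $D\geq 4$ depots.

Here, $D$ and $Q$ are part of the input.

Section 3 proves Theorem 1.2, using only the hardness of Dominating Set. Section 4 proves Theorem 1.4, using two recent preprints [7, 22]. Our results do not improve the known lower bounds for a single depot.

### 1.4 Related work

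MDCARP combines asymmetric costs, capacities, and several depots. Any two of these features allow a constant factor:

- asymmetric costs with capacities [3, 18],
- capacities with several depots [12, 17, 21], and
- asymmetric costs with several depots, as recently shown by Christalla and Traub [7].

By Theorem 1.2, all three together do not, unless P = NP. The best previous lower bounds that we know of are inherited from the single-depot case: $3/2$ for general demands [14] and, via ATSP, $75/74$ for unit demands [16].

We know of no published approximation algorithm for MDCARP. A logarithmic factor follows by combining greedy set cover [8] with the directed orienteering algorithm of Zhao and Xiao [22]. Theorem 1.4(1) is essentially this observation.

Our proofs borrow several ideas. The lower bound combines the input with a random structure of large girth, following Erdős [9] and Feder and Vardi [11]. Andrews [2] used large girth to keep routes on prescribed paths. The algorithm uses tour partitioning [1, 15], sampling of routes before partitioning [12, 13], multiplicative weights [20], and the random clusterings of [5, 10]. Dyadic intervals are used in a similar way in inventory routing [4].

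## 2 Preliminaries

We write $[n]:=\{1,\dots,n\}$, and $\log$ has base two. The cost $c(w)$ of a walk $w$ counts each arc as often as it is traversed. We consider only feasible instances and denote the optimal cost by $\mathrm{OPT}$. We use the following three results, the first of which builds on work of Trevisan [19].

**Theorem 2.1** (Chlebík and Chlebíková [6]). There is a constant $c_0$ such that, for every sufficiently large $b$, it is NP-hard to approximate Minimum Dominating Set in graphs of maximum degree at most $b$ within a factor of $\ln b-c_0\ln\ln b$.

**Theorem 2.2** (Zhao and Xiao [22, Theorem 4]). There is a constant $\beta$ such that the following can be done in deterministic polynomial time. Given an asymmetric metric, nonnegative prizes on its points, a point $j$, and a budget $L\ge0$, find a closed walk through $j$ of cost at most $\beta L$ that collects at least as much prize as any closed walk through $j$ of cost at most $L$. Each prize counts at most once.

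**Theorem 2.3** (Christalla and Traub [7, Theorem 3.2]). Consider a directed graph with nonnegative arc costs and a set of depots. Let $\mathrm{LP}$ be the minimum cost of a nonnegative circulation that sends at least one unit into each nonempty depot-free vertex set. In polynomial time, one can find closed walks of total cost at most $15\cdot\mathrm{LP}$ that each contain a depot and together visit all other vertices.

## 3 Hardness of approximation

This section proves Theorem 1.2 by a reduction from Dominating Set. Each vertex is represented by many directed cycles, which we call *lines*, and choosing the vertex corresponds to sending vehicles along its lines. The difficulty is that a vehicle may change lines wherever they meet. We arrange the lines so that a vehicle that changes often cannot get home cheaply.

Fix a sufficiently large integer $B$ and let
$$\Delta:=B^{12},\qquad m:=B^{8\Delta^2},\qquad M:=B^4m,\qquad q:=B^5\Delta,\qquad \mu:=B^6 .$$

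### 3.1 A sparse system of tuples

The following structure determines where lines meet. It depends only on $B$, so the reduction can find it in constant time.

**Lemma 3.1.** There are disjoint sets $H_1,\dots,H_{B^2}\subseteq[m]^B$, each of at most $M$ tuples, whose union $H$ has the following properties.

1. The entries of each tuple are distinct, and each $j\in[m]$ occurs in at most $\Delta$ tuples.
2. The bipartite *incidence graph*, which joins each tuple in $H$ to its entries, has no cycle of length at most $2\Delta^2$.
3. For all $k\in[B^2]$ and $Y_1,\dots,Y_B\subseteq[m]$,
$$|H_k\cap(Y_1\times\dots\times Y_B)|\ \ge\ M\Bigl(\prod_{i=1}^B\frac{|Y_i|}{m}-\frac2B\Bigr).$$

*Proof.* For each $k$, draw $M$ tuples independently and uniformly at random. This gives $N:=B^6m$ tuples in total. By Hoeffding's inequality and a union bound, (3) holds with $1/B$ in place of $2/B$, except with probability at most $B^2\,2^{Bm}e^{-2B^2m}<1/2$. We now delete some tuples.

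First, delete each tuple that shares an entry with at least $\Delta$ others. A fixed tuple shares an entry with at most $NB^2/m=B^8$ others in expectation. By Markov's inequality, we delete at most $NB^8/\Delta=B^2m$ tuples in expectation.

Second, define an *$\ell$-cycle* as a cyclic sequence of $\ell$ different draws, each with two different chosen positions, such that the second chosen entry of each draw equals the first chosen entry of the next. A repeated entry gives a 1-cycle, and a cycle of length $2\ell$ in the incidence graph gives an $\ell$-cycle. The expected number of $\ell$-cycles is at most $(NB^2)^\ell m^{-\ell}=B^{8\ell}$. Delete one tuple from each $\ell$-cycle with $\ell\le\Delta^2$. In expectation, these are at most $2B^{8\Delta^2}=2m$ tuples.

The remaining tuples satisfy (1) and (2), and hence are pairwise different. The expected number of deletions is at most $2B^2m$. Thus, with probability at least $1/2$, there are at most $B^3m=M/B$ deletions. Therefore, (3) also holds with positive probability. ∎

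### 3.2 The routing instance

Let $\Gamma$ be an $n$-vertex graph of maximum degree at most $B-1$, and let $\tau$ be the minimum size of a dominating set of $\Gamma$. Then $n\le B\tau$. List the closed neighborhood of each vertex $v$ as
$$N[v]=\{u_1(v),\dots,u_{b(v)}(v)\},\qquad b(v)\le B.$$
Each closed neighborhood meets fewer than $B^2$ others. Hence, we can greedily give each vertex a color $\chi(v)\in[B^2]$ such that different vertices of the same color have disjoint closed neighborhoods. Fix a linear order on $H$.

*Districts.* A *district* has depots $1,\dots,m$ and a *site* $(v,h)$ for each vertex $v$ of $\Gamma$ and each $h=(h_1,\dots,h_B)\in H_{\chi(v)}$. The site $(v,h)$ *belongs to* the pairs $(u_i(v),h_i)$ for $i\in[b(v)]$.

Two different sites belonging to the same pair $(u,j)$ have different tuples. Indeed, if $(v,h)$ and $(v',h)$ belong to $(u,j)$, then $\chi(v)=\chi(v')$ and $u\in N[v]\cap N[v']$, so $v=v'$.

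For each pair $(u,j)$ to which some site belongs, add the *line* $L(u,j)$. This is the directed cycle that starts in depot $j$, visits the sites belonging to $(u,j)$ in increasing order of their tuples, and returns to $j$. The arc entering $j$ costs $\Delta$, and all other arcs cost 1. Lines have no demand.

**Observation 3.2.** Each line has at most $\Delta$ sites and costs at most $2\Delta$. Different lines through a site $(v,h)$ have different depots, and these depots are entries of $h$. Lines are pairwise arc-disjoint.

*Proof.* The first two statements follow from Lemma 3.1(1). Thus, two lines sharing an arc would have different depots, and the arc would join two sites. The two depots and the two tuples of these sites would form a cycle of length four in the incidence graph. ∎

*Demands.* Take $q$ disjoint copies of the district and one further depot $z$. Add the following directed cycles, all of whose arcs have demand 1.

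- To each site in each district, attach a *ring*: a cycle of $\mu$ zero-cost arcs through the site and $\mu-1$ new vertices.
- For each site, with copies $s^1,\dots,s^q$ in the $q$ districts, add a *connector* $z\to s^1\to\dots\to s^q\to z$. Its first arc costs $\Delta^2$, and its other arcs cost 0.

Finally, set the capacity to $\mu\Delta=B^{18}$.

The instance has $qm+1\le2^{B^{25}}$ depots and is computable in polynomial time. Its positive-demand arcs form a union of arc-disjoint directed cycles. All connectors contain $z$, and each ring meets a connector. Thus, these arcs induce a connected Eulerian graph.

**Lemma 3.3.** $\mathrm{OPT}\le3qm\Delta\tau$.

*Proof.* Let $U$ be a minimum dominating set. In each district, send one vehicle along each line $L(u,j)$ with $u\in U$. This costs at most $2qm\Delta\tau$. Each site $(v,h)$ is visited, since $u_i(v)\in U$ for some $i$. Let one of the visiting vehicles serve its ring. Each vehicle then serves at most $\Delta$ rings, which respects the capacity.

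Serve each connector by its own vehicle, which is possible since $q+1\le\mu\Delta$. There are at most $nM\le\tau B^5m$ connectors. They cost at most $\tau B^5m\Delta^2=qm\Delta\tau$ in total. ∎

### 3.3 Cheap walks use few lines

Call a closed walk *cheap* if it contains a depot and costs less than $\Delta^2$. The next lemma shows that changing lines gains a cheap walk at most a constant factor.

**Lemma 3.4.** A cheap walk $w$ uses arcs of at most $3c(w)/\Delta$ lines, and these lines contain all sites visited by $w$.

*Proof.* We may assume that $w$ traverses an arc. It cannot visit $z$, since leaving $z$ costs $\Delta^2$. Connector arcs not incident to $z$ lead from one district to the next, so the closed walk $w$ uses none of them. Remove all traversals of rings from $w$. What remains is a closed walk on the lines of one district that visits the same sites.

Let $p\le c(w)/\Delta$ be the number of times that $w$ enters a depot. Say that $w$ *switches* when it enters a site on one line and leaves it on another, and let $\sigma$ be the number of switches. Since each line arc costs at least 1, we have $\sigma<\Delta^2$. The walk changes lines only at switches and at depots, so it uses at most $\sigma+p$ lines. It remains to prove $\sigma\le2p$.

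Suppose that the $i$-th switch happens at a site with tuple $h^i$, which is entered on a line with depot $j_i$. Changing lines at a depot does not change the depot of the current line. Hence, the $i$-th switch leads to a line with depot $j_{i+1}$, where indices are cyclic. By Observation 3.2,
$$j_1,\ h^1,\ j_2,\ h^2,\ \dots,\ j_\sigma,\ h^\sigma \tag{1}$$
is a closed walk in the incidence graph with $j_i\ne j_{i+1}$ for all $i$.

Call $i$ a *descent* if $h^{i-1}\ge h^i$. If $w$ enters no depot between two consecutive switches, then it moves forward along one line, and the tuple strictly increases. Thus, there are at most $p$ descents.

We show by induction on $\sigma<\Delta^2$ that every closed walk (1) with $j_i\neq j_{i+1}$ for all $i$ has at least $\sigma/2$ descents. This is clear for $\sigma\le2$, since a nonempty cyclic sequence has a descent.

Let $\sigma\ge3$. By Lemma 3.1(2), the edges traversed by (1) form a tree. No tuple is a leaf of this tree, because $j_i\ne j_{i+1}$. Hence, some $j_i$ is a leaf, and (1) contains a segment
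$$j_{i-1},\ h,\ j_i,\ h,\ j_{i+1}.$$
Replace this segment by $j_{i-1},h,j_{i+1}$ if $j_{i-1}\ne j_{i+1}$, and by $j_{i-1}$ otherwise. The result is a closed walk of the same kind with $\sigma-1$ or $\sigma-2$ tuples.

Removing one of the two consecutive copies of $h$ removes one descent. Removing the other copy cannot increase the number of descents, since $h'\ge h''$ implies $h'\ge h$ or $h\ge h''$. By induction, (1) has at least $(\sigma-2)/2+1=\sigma/2$ descents. ∎

### 3.4 From vehicle routes to dominating sets

Walks that are not cheap may change lines freely. However, there are few of them, and the capacity limits how much they serve.

**Lemma 3.5.** From a solution of cost $Z$, one can compute in polynomial time a dominating set of $\Gamma$ of size at most $4Z/(qm\Delta)+2\tau$.

*Proof.* *Mark* each line that is used by a cheap walk of the solution. By Lemma 3.4, at most $3Z/\Delta$ lines are marked.

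Call a site *missed* if it lies on no marked line. A walk that contains a depot and serves an arc of a ring has to visit the site of that ring. Thus, all $\mu$ ring arcs of a missed site are served by walks of cost at least $\Delta^2$. There are at most $Z/\Delta^2$ such walks, and each serves at most $\mu\Delta$ arcs. Hence, at most $Z/\Delta$ sites are missed.

Choose a district in which the numbers of marked lines and missed sites add up to at most $4Z/(q\Delta)$. In this district, let $p_u$ be the fraction of all $j\in[m]$ for which $L(u,j)$ is marked, and let $\nu_v$ be the number of missed sites of the form $(v,h)$.

Fix a vertex $v$. For $i\le b(v)$, let $Y_i$ consist of all $j\in[m]$ except those for which $L(u_i(v),j)$ is marked. For $i>b(v)$, let $Y_i:=[m]$. Each $h\in H_{\chi(v)}\cap(Y_1\times\dots\times Y_B)$ gives a missed site $(v,h)$. Thus, Lemma 3.1(3) yields
$$\prod_{u\in N[v]}(1-p_u)\le\frac{\nu_v}{M}+\frac2B .$$
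Using $M\ge m$ and $n\le B\tau$, we get
$$\Phi(p):=\sum_up_u+\sum_v\prod_{u\in N[v]}(1-p_u)\ \le\ \frac{4Z}{qm\Delta}+2\tau .$$

The function $\Phi$ is affine in each variable. We can therefore round the variables to 0 or 1, one at a time, without increasing $\Phi$. Afterwards, $\Phi$ counts the vertices $u$ with $p_u=1$ and the vertices not dominated by them. Together, these vertices form a dominating set. ∎

*Proof of Theorem 1.2.* Given $D$ and $Q$, let
$$B:=\bigl\lfloor\min\{(\log D)^{1/25},\,Q^{1/18}\}\bigr\rfloor .$$
The instances of Section 3.2 then satisfy all restrictions of the theorem. By Lemmas 3.3 and 3.5, a $\rho$-approximation for them yields a $(12\rho+2)$-approximation for Dominating Set in graphs of maximum degree at most $B-1$. For $\rho=(\ln B)/13$ and sufficiently large $B$, this is NP-hard by Theorem 2.1. Finally, $\ln B\in\Omega(\min\{\log\log D,\log Q\})$. ∎

## 4 Approximation algorithms

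This section proves Theorem 1.4. We first simplify the instance.

As in [3, Section 3.3], replace each edge by two opposite arcs and put its demand on the cheaper one. A vehicle that served the edge in the other direction can traverse it three times instead, so $\mathrm{OPT}$ grows by a factor of at most 3. Discard arcs of infinite cost and treat each strongly connected component separately.

Call the positive-demand arcs *clients*, and view each depot as a zero-cost loop. Clients and depots are *points*. For different points $a$ and $b$, let $\delta(a,b)$ be $c(a)$ plus the distance from the head of $a$ to the tail of $b$, and let $\delta(a,a):=0$. Then $\delta$ is an integral asymmetric metric.

A *tour* is a cyclic sequence of points that contains a depot, and its cost $c(w)$ is measured by $\delta$. A *route* is a tour whose clients have total demand at most $Q$. Our task is now to cover all clients by routes of minimum total cost. Skipping a point never increases the cost, so it does no harm to cover a client twice.

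The *round-trip distance* $r(a,b):=\delta(a,b)+\delta(b,a)$ is symmetric and satisfies the triangle inequality. Any two points $a,b$ of a tour $w$ satisfy $r(a,b)\le c(w)$. Let $r(a):=\min_{j\in J}r(a,j)$. Clients with $r(a)=0$ can be served for free, so we assume $r(a)\ge1$ for all clients.

### 4.1 Splitting tours

The obstacle from Section 1.2 can be overcome at a price proportional to the number of depots involved.

**Lemma 4.1.** Let $w$ be a tour with client set $S$. Assign a depot $j(a)$ to each $a\in S$, using at most $N$ different depots. In polynomial time, one can cover $S$ by routes of total cost at most
$$c(w)+\frac{3N}{Q}\sum_{a\in S}d(a)\,r(a,j(a)).$$

*Proof.* Serve each client with $d(a)>Q/(2N)$ by a round trip from $j(a)$, which its term in the sum pays for, and remove it from $w$. Let $\Lambda$ be the remaining demand. If $\Lambda\le Q$, then $w$ is a route.

Otherwise, skip the depots of $w$. Arrange the clients, in their order on $w$, as half-open intervals of length $d(a)$ on a circle of circumference $\Lambda$. Place $\lceil2N\Lambda/Q\rceil\le3N\Lambda/Q$ equally spaced marks on the circle and rotate them uniformly at random. Client $a$ receives a mark with probability at most $3Nd(a)/Q$. Replace each marked client $a$ by the sequence $a,j(a),a$. The expected cost is within the claimed bound. Only polynomially many rotations differ in their marked clients, so we can choose the best one.

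The sequence now consists of *trips* from one depot to the next. Let each trip serve its first client and its unmarked clients. The latter lie between two consecutive marks, so each trip serves a demand of at most $Q/(2N)+Q/(2N)=Q/N$.

Viewed as arcs between depots, the trips form an Eulerian multigraph on at most $N$ vertices. Decompose it into cycles of at most $N$ arcs. The trips of each cycle, restricted to the clients they serve, form a route. ∎

### 4.2 Covering clients greedily

Given prizes $y\geq0$ on the clients, let $y(w)$ be the total prize of a route $w$. If $y(w)>0$, then the *ratio* of $w$ is $c(w)/y(w)$.

**Lemma 4.2.** Let $\kappa:=8(\beta+3)$. Given rational prizes that are not all zero, one can find in polynomial time a route whose ratio is at most $\kappa$ times the minimum.

*Proof.* Let $w^*$ be a route of minimum ratio. By trying all possibilities, we may assume that we know a depot $j$ of $w^*$ and powers of two $L$ and $P$ with
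$$c(w^*)\le L<2c(w^*)\qquad\text{and}\qquad P\le y(w^*)<2P .$$
Let $y'(a):=y(a)-Pd(a)/(2Q)$. Keep only $j$ and the clients with $r(a,j)\le L$ and $y'(a)>0$. The restriction of $w^*$ to these points has $y'$-prize at least $P/2$. Thus, Theorem 2.2 gives a tour of cost at most $\beta L$ whose client set $S$ satisfies $y'(S)\geq P/2$, that is,
$$y(S)\ge\frac P2\Bigl(1+\frac{d(S)}Q\Bigr).$$
Lemma 4.1 with $N=1$ covers $S$ by routes of total cost at most $(\beta+3)L(1+d(S)/Q)$. One of them has ratio at most $2(\beta+3)L/P\le\kappa\,c(w^*)/y(w^*)$. ∎

*Proof of Theorem 1.4(1).* Repeatedly apply Lemma 4.2 with prize 1 on the uncovered clients and prize 0 on the others. Charge the cost of each chosen route evenly to its newly covered clients. While an optimal route $w^*$ has $i$ uncovered clients, each charge is at most $\kappa c(w^*)/i$. Since $w^*$ has at most $Q$ clients, they are charged at most $\kappa(1+\ln Q)\,c(w^*)$ in total. ∎

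The logarithmic loss disappears if we only ask for a fractional cover. For routes $w$ with weights $x_w\ge0$, let $c(x):=\sum_wx_wc(w)$.

**Lemma 4.3.** In polynomial time, one can find weighted routes, each containing a client, such that $\sum_{w\ni a}x_w\ge1$ for each client $a$ and $c(x)\in O(\mathrm{OPT})$.

*Proof.* Let $n$ be the number of clients and $T:=\lceil\log n\rceil+1$. We build a list of routes. A client on $i$ listed routes has prize $2^{-i}$ if $i<T$ and prize 0 otherwise. While the total prize $Y$ is positive, append the route $w$ given by Lemma 4.2. This takes at most $nT$ iterations.

The optimal routes cover all clients, so $c(w)\le\kappa\,\mathrm{OPT}\,y(w)/Y$. The new total prize is $Y'\le Y-y(w)/2$. Hence, $c(w)\le2\kappa\,\mathrm{OPT}\ln(Y/Y')$ in all iterations but the last, and $c(w)\le\kappa\,\mathrm{OPT}$ in the last. Initially $Y=n$, and $Y\ge2^{-T}$ while it is positive. Thus, the list costs at most
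$$\kappa\,\mathrm{OPT}\,\bigl(2\ln(n2^T)+1\bigr)\in O(T\cdot\mathrm{OPT}).$$
Give each entry of the list the weight $1/T$. ∎

If we ignore the capacity, then fractional covers can be rounded.

**Observation 4.4.** If weighted routes $x'$ satisfy $\sum_{w\ni a}x'_w\ge1$ for all clients $a$ in a set $S$, then one can find in polynomial time tours of total cost at most $15c(x')$ whose client sets partition $S$.

*Proof.* Restrict the routes to $S\cup J$. Their weighted sum is a circulation of cost at most $c(x')$. Since each route contains a depot, this circulation sends at least one unit into each nonempty subset of $S$. Apply Theorem 2.3 to the complete directed graph on $S\cup J$ and skip repeated clients. ∎

### 4.3 A doubly logarithmic approximation factor

From now on, fix the weighted routes $x$ from Lemma 4.3. To avoid the factor $N=D$ in Lemma 4.1, we group clients that are close to a common depot.

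**Definition 4.5** (Clusters and levels). Choose a uniformly random order of the depots and, independently, a uniformly random $\theta\in[1,2)$. For each integer $i$, assign each point $a$ to the first depot $j$ with $r(a,j)\le\theta2^i$, if there is one. The points assigned to $j$ form the *$i$-cluster* with *center* $j$. The *level* $\lambda(w)$ of a route $w$ is the least integer such that, for every $i\ge\lambda(w)$, all points of $w$ lie in one $i$-cluster.

Levels are well defined: for large $i$, there is only one cluster, and for $i<0$, no client is assigned. Since distances are integers, only polynomially many values of $i$ and bits of $\theta$ matter. Each client $a$ of a route $w$ satisfies
$$r(a)<2^{\lambda(w)+1}. \tag{2}$$
The next proof is the argument of [10], applied to routes.

**Lemma 4.6.** $\mathbb E[2^{\lambda(w)}]\le2(1+\ln D)\,c(w)$.

*Proof.* For each depot $j$, let $\ell_j$ and $\ell'_j$ be the minimum and maximum of $r(a,j)$ over the points $a$ of $w$. Then $\ell'_j-\ell_j\le c(w)$. Number the depots so that $0=\ell_1\le\ell_2\le\dotsb$.

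Let $E_i$ be the event that $w$ does not lie in one $i$-cluster. If $E_i$ occurs, consider the first depot $j$ in the random order with $\ell_j\le\theta2^i$. Then $\theta2^i\in[\ell_j,\ell'_j)$, and $j$ precedes the depots $1,\dots,j-1$. For fixed $j$, these two events are independent, and the second has probability $1/j$. Thus,
$$\sum_i2^i\Pr[E_i]\ \le\ \sum_j\frac1j\sum_i\bigl|[\ell_j,\ell'_j)\cap[2^i,2^{i+1})\bigr|\ \le\ (1+\ln D)\,c(w),$$
where $|\cdot|$ is the length of an interval. The lemma follows since $E_{\lambda(w)-1}$ always occurs. ∎

For a client $a$, let $t(a)$ be the least integer such that the routes through $a$ of level at most $t(a)$ have total weight at least $1/2$. The routes through $a$ of level at least $t(a)$ then also have weight at least $1/2$, so $2^{t(a)}\le2\sum_{w\ni a}x_w2^{\lambda(w)}$.

Let $\psi(a):=d(a)2^{t(a)}/Q$. Since each route has demand at most $Q$, Lemma 4.6 gives
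$$\mathbb E\Bigl[\sum_a\psi(a)\Bigr]\le2\sum_wx_w\,\mathbb E[2^{\lambda(w)}]\le4(1+\ln D)\,c(x). \tag{3}$$

**Proposition 4.7.** Let $k:=\lceil\log(\log D+2)\rceil$. For every outcome of Definition 4.5, any set $S$ of clients can be covered in polynomial time by routes of total cost at most
$$\bigl(15+60k(k+1)\bigr)\,c(x)+6\sum_{a\in S}\psi(a).$$

*Proof.* First consider the clients $a\in S$ with $2^{t(a)}\ge D\,r(a)$. By Observation 4.4, we can cover them by tours of cost at most $15c(x)$. Split these tours using Lemma 4.1, where $N=D$ and $j(a)$ is a depot with $r(a,j(a))=r(a)$. Client $a$ adds at most $3Dd(a)r(a)/Q\le3\psi(a)$ to the cost.

Now consider any other client $a\in S$. By (2), each route through $a$ has level greater than $t(a)-\log D-1$. Hence, routes through $a$ of total weight at least $1/2$ have their level among the $2^k$ consecutive integers ending in $t(a)$.

Call a set $\{s2^e,\dots,(s+1)2^e-1\}$ with integers $s$ and $0\le e\le k$ a *dyadic interval*. Any $2^k$ consecutive integers can be partitioned into at most $2k$ dyadic intervals. We can therefore choose a dyadic interval $I(a)$ with $\max I(a)\le t(a)$ such that the routes through $a$ with level in $I(a)$ have weight at least $1/(4k)$. By the definition of levels, all these routes lie in the $(\max I(a))$-cluster $K(a)$ that contains $a$.

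Group the clients by the pair $(I(a),K(a))$. For the group of $(I,K)$, take the routes that lie in $K$ and have their level in $I$, multiply their weights by $4k$, and apply Observation 4.4. The level of a route belongs to $k+1$ dyadic intervals $I$, and for each of them the route lies in only one $(\max I)$-cluster. Thus, the tours of all groups together cost at most $60k(k+1)\,c(x)$.

Finally, split these tours using Lemma 4.1, where $N=1$ and $j(a)$ is the center of $K(a)$. Since $r(a,j(a))<2^{t(a)+1}$, client $a$ adds at most $6\psi(a)$ to the cost. ∎

The factor $1+\ln D$ in (3) affects only a sum over clients. Algorithm 4.1 removes it by first serving most clients on randomly selected routes.

> **Algorithm 4.1:** Algorithm for Theorem 1.4(2).
>
> 1. Compute weighted routes $x$ using Lemma 4.3.
> 2. Let $\gamma:=\lceil\ln(1+\ln D)\rceil$. Select each route $w$ independently with probability $\min\{1,\gamma x_w\}$.
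> 3. Let $S$ be the set of clients on no selected route.
> 4. Independently draw the clusters of Definition 4.5, and cover $S$ using Proposition 4.7.
> 5. Return the routes from lines 2 and 4.

*Proof of Theorem 1.4(2).* Algorithm 4.1 runs in polynomial time and covers all clients. The routes selected in line 2 have expected cost at most $\gamma c(x)$. Each client is in $S$ with probability at most $e^{-\gamma}\le1/(1+\ln D)$, independently of the clusters. By (3), the expectation of $\sum_{a\in S}\psi(a)$ is thus at most $4c(x)$. By Proposition 4.7, the expected total cost is at most
$$\bigl(\gamma+39+60k(k+1)\bigr)\,c(x)\in O\bigl((\log\log D)^2\cdot\mathrm{OPT}\bigr).\qquad∎$$

## 5 Conclusion

With one depot, mixed and windy arc routing is no harder to approximate than ATSP on $C+1$ vertices, up to a constant factor [3]. With many depots and vehicles that return to their own depot, no guarantee in terms of $C$ alone is possible unless P = NP. The achievable factor grows with the number of depots, but only as a power of $\log\log D$. The same bounds hold for multi-depot vehicle routing in asymmetric metrics: Section 4 turns demand arcs into points, and a point can be modeled by a zero-cost demand loop.

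One factor of $\log\log D$ remains open. Proposition 4.7 loses it twice, once by scaling the routes and once by using each route for several dyadic intervals. Does MDCARP have a polynomial-time $O(\log\log D)$-approximation?
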